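# MINIMAX RATES FOR ERRORS-IN-VARIABLES REGRESSION WITH CONDITIONALLY SYMMETRIC REPEATED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a regressor is measured twice, with errors that may be dependent, and that the second error is symmetric given the first. Dong, Otsu and Taylor (2023) select a bandwidth for deconvolving the average of the two measurements. We determine, up to logarithmic factors, how much any method can gain over deconvolving the average. For Hölder smoothness $s\ge1$ and ordinary smooth errors of order $\gamma>1$, under moment and tail conditions, the minimax integrated squared error is $n^{-2s/(2s+2\gamma+\kappa)}$. The classical value $\kappa=1$ applies if only the characteristic function of the averaged error is bounded below. It falls to $1/2$ if the modulus of the joint characteristic function is bounded below, and to $0$ if its real part is. The last rate cannot be improved even if the error law is known to be one of two fixed laws, one of which has i.i.d. errors. In pointwise loss, the classical exponent cannot be improved in any of the three cases.

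## 1. Introduction

Repeated measurements are a common source of information about an unknown measurement error distribution. Independence of the two errors is often hard to defend, since a respondent who is imprecise on one occasion tends to be imprecise on the next. It is therefore useful to know what accuracy is attainable without independence.

We consider the model
$$Y=m(X)+U,\quad E[U|X]=0,\qquad W^{(1)}=X+\epsilon^{(1)},\quad W^{(2)}=X+\epsilon^{(2)}, \tag{1}$$
where $X$ is unobserved and has density $f$. The pair $(\epsilon^{(1)},\epsilon^{(2)})$ is independent of $(Y,X)$, and the conditional distribution of $\epsilon^{(2)}$ given $\epsilon^{(1)}$ is symmetric about zero. Put
$$W=\frac{W^{(1)}+W^{(2)}}2=X+\epsilon,\qquad D=\frac{W^{(1)}-W^{(2)}}2 .$$
The observable $D$ then has the same distribution as the averaged error $\epsilon$ (Carroll *et al.*, 2006, p. 298).

Write $g^{\rm ft}(u)=\int e^{\mathrm iux}g(x)dx$. Dong, Otsu and Taylor (2023, Section 3.1) estimate $f_\epsilon^{\rm ft}$ from $D$ and insert it into the estimator of Fan and Truong (1993) computed from $(Y,W)$. They prove that their leave-one-out bandwidth is consistent for the loss
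$$R_n(\hat m)=\int_{\mathcal X}\{\hat m(x)-m(x)\}^2f(x)dx,$$
where $\mathcal X$ is compact. Suppose $|f_\epsilon^{\rm ft}(u)|$ is of order $|u|^{-\gamma}$ and $m,f$ have smoothness $s$. The benchmark for this approach is then $n^{-2s/(2s+2\gamma+1)}$, the optimal rate from $(Y,W)$ when $f_\epsilon$ is known.

This paper shows when that benchmark can be beaten and by how much. Exchanging $\epsilon$ and $D$ amounts to changing the sign of $\epsilon^{(2)}$. Conditional symmetry is therefore equivalent to
$$\Phi(u,v)=\Phi(v,u),\qquad\text{where }\ \Phi(u,v)=E[e^{\mathrm i(u\epsilon+vD)}]. \tag{2}$$
The existing procedure uses (2) only at $v=0$. Under the assumptions of Section 2.1, which include $s\ge1$ and $\gamma>1$, we obtain the following minimax rates up to logarithmic factors.

| Quantity bounded below at polynomial order $\gamma$ | Minimax rate for $R_n$ |
|---|---|
| $\lvert\Phi(u,0)\rvert$ | $n^{-2s/(2s+2\gamma+1)}$ |
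| $\lvert\Phi(u,v)\rvert$ | $n^{-2s/(2s+2\gamma+1/2)}$ |
| $\operatorname{Re}\Phi(u,v)$ | $n^{-2s/(2s+2\gamma)}$ |

The first row is classical. For the other two we prove both the lower and the upper bound, and our estimators do not require $s$.

We also construct two fixed error laws, one with i.i.d. errors and the other arbitrarily close to it. Either law, if known, permits the rate $n^{-2s/(2s+\gamma+1)}$. Without knowing which of the two is true, no estimator beats the slower rate in the third row. Finally, for the third class, we find the minimax exponent in every $L^q$ norm. The gain over the classical exponent disappears as $q\to\infty$.

The closest earlier work in model (1) is by Kato and Sasaki (2018, 2019), who construct confidence bands and also treat $D$ as a sample from $f_\epsilon$. Neumann (1997) studied rates when an independent error sample is available. For i.i.d. symmetric errors, Delaigle, Hall and Meister (2008) showed that the known-error rate is attainable when the target is smooth enough. Li and Vuong (1998), Comte and Kappus (2015) and Capitao-Miniconi, Gassiat and Lehéricy (2024) use the joint characteristic function of the measurements, but require independent errors. Schennach (2004) allows dependence under a conditional mean restriction and a non-vanishing $f^{\rm ft}$. We are not aware of earlier minimax results that exploit (2).

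Several of our tools are borrowed. Eliminating an unknown factor by cross-multiplication is familiar from blind channel identification (Xu *et al.*, 1995). The lower bounds use the methods of Le Cam and Assouad (see Tsybakov, 2009) and the second-moment bound for mixtures (see Ingster and Suslina, 2003).

Section 2 gives the lower bounds and the estimator. Section 3 treats nearly independent errors and other loss functions. The Appendix contains the proofs, followed by the lemmas they use.

## 2. Main Results

### 2.1. Setup

Fix $s\ge1$, $\gamma>1$, $B\ge1$ and a compact interval $\mathcal X$ of positive length. Let $\|\cdot\|_q$ be the norm of $L^q(\mathcal X)$ and $\|\cdot\|_{C^s}$ the Hölder norm on $\mathbb R$.

**Assumption.**

- **(1):** *$\{Y_l,W_l,D_l\}_{l=1}^n$ is an i.i.d. sample from (1). The errors are independent of $(Y,X)$ and satisfy (2). Also, $E[Y^8]\le B$ and $E[Y^2|X]\le B$.*
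- **(2):** *$\|m\|_{C^s}\le B$, $\|f\|_{C^s}\le B$, and $f\ge1/B$ on $\mathcal X$. The densities $f$ and $f_\epsilon$ are at most $B/(1+x^2)$.*
- **(3a):** *$|\Phi(u,0)|\ge B^{-1}(1+|u|)^{-\gamma}$ for all $u$.*
- **(3b):** *$|\Phi(u,v)|\ge B^{-1}(1+|u|+|v|)^{-\gamma}$ for all $u,v$.*
- **(3c):** *$\operatorname{Re}\Phi(u,v)\ge B^{-1}(1+|u|+|v|)^{-\gamma}$ for all $u,v$.*

Let $\mathcal P_1$, $\mathcal P_{1/2}$ and $\mathcal P_0$ be the classes of distributions satisfying Assumptions (1) and (2) together with (3a), (3b) and (3c), respectively. Then $\mathcal P_0\subset\mathcal P_{1/2}\subset\mathcal P_1$. On each class, $R_n(\hat m)$ is within a factor $B$ of $\|\hat m-m\|_2^2$.

Assumption (3a) is the usual lower bound for ordinary smooth errors, and (3b) is its bivariate version. Assumptions (3b) and (3c) coincide if the error pair is centrally symmetric, since $\Phi$ is then real and continuous. Independent Laplace errors satisfy (3c) with $\gamma=4$. Conditionally independent normal errors with a common Gamma$(\gamma/2)$ variance also satisfy (3c). We place no restriction on the zeros of $f^{\rm ft}$ or $(mf)^{\rm ft}$.

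### 2.2. Lower Bounds

**Theorem 1.** *Let $s\ge1$, $\gamma>1$ and $\kappa\in\{0,1/2,1\}$, and let $B$ be large enough given $(s,\gamma,\mathcal X)$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\hat m}\sup_{P\in\mathcal P_\kappa}P\left\{R_n(\hat m)\ge\frac{c}{\log n}\,n^{-2s/(2s+2\gamma+\kappa)}\right\}\ge\frac1{10}.$$
*For estimators that depend only on $\{Y_l,W_l\}_{l=1}^n$ and $f_\epsilon$, the bound with $\kappa=1$ in the exponent already holds over $\mathcal P_0$.*

In the proof, $f$ and $f_\epsilon$ are fixed, $f_\epsilon$ is symmetric, and $E|\epsilon|^{5/2}<\infty$. The bounds thus persist under the additional error conditions of Dong, Otsu and Taylor (2023), and when both densities are known.

The case $\kappa=1/2$ needs a new construction. We give $\Phi$ a smooth random phase while preserving its modulus, its symmetry and its positive definiteness.

### 2.3. Attaining the Bounds

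Let $g=mf$, $\theta=g^{\rm ft}$ and $\phi=f_\epsilon^{\rm ft}$. The function $\Psi(u,v)=E[Ye^{\mathrm i(uW+vD)}]$ equals $\theta(u)\Phi(u,v)$, so (2) gives
$$\Psi(u,v)\theta(v)=\Psi(v,u)\theta(u). \tag{3}$$
Relation (3) determines only ratios of values of $\theta$. It does so stably on sets of frequencies where $|\theta|$ is roughly constant, and $O(\log n)$ such sets suffice. We therefore use (3) to find a space of dimension $O(\log n)$ that nearly contains $\theta$. We then project the conventional estimator onto that space.

Take three disjoint subsamples of size $\lfloor n/3\rfloor$, and let $\hat\Psi_i$ be the empirical version of $\Psi$ in subsample $i$. Let $\bar\phi$ be the empirical characteristic function of $D$ in subsample 1. Let $\hat\phi(u)$ be a nearest point to $\bar\phi(u)$ in $\{z\in\mathbb C:|z|\ge B^{-1}(1+|u|)^{-\gamma}\}$. The conventional estimator of $\theta$ is
$$\check\theta(u)=\hat\Psi_3(u,0)/\hat\phi(u).$$
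Set $\delta=n^{-1}\log n$, $\eta=n^{-1}\log^2n$ and $L=\lceil2\log n\rceil$. Let $J$ be the largest integer with $2^J\le n^{1/(2+2\gamma)}$.

**Projection step.** Fix $T=2^j$ with $0\le j\le J$, and fix $t\in[0,1)$. Put
$$\Lambda=(t+\mathbb Z)\cap[-T,T],\qquad \mathcal Z=\{z\in n^{-1}(\mathbb Z+\mathrm i\mathbb Z):1/2\le|z|\le3\}.$$
For nonempty $A\subset\Lambda$ and $z\in\mathcal Z^A$, define the residual matrices
$$S_i=\big(\hat\Psi_i(u,v)z_v-\hat\Psi_i(v,u)z_u\big)_{u,v\in A},\qquad i=1,2.$$
Let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product. Call $(A,z)$ *admissible* if
$$\|S_1\|_{\rm op}\le B_1\sqrt{|A|\delta}\quad(\kappa=0),\qquad\quad|\langle S_1,S_2\rangle|\le B_1|A|^{3/2}\delta\quad(\kappa=1/2). \tag{4}$$

In a fixed ordering, choose the first collection of at most $L$ admissible pairs whose sets partition $\Lambda$. Let $\Pi$ be the orthogonal projection of $\mathbb C^\Lambda$ onto the span of the chosen vectors $z$, each extended by zero. If there is no such collection, let $\Pi=0$. For $\kappa=1$, let $\Pi$ be the identity.

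Define $\hat\theta_j=\Pi\check\theta$ on $\Lambda$. As $t$ varies, this defines $\hat\theta_j$ on $[-T,T]$.

**Smoothing step.** Let $K^{\rm ft}:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Put $K_0^{\rm ft}=K^{\rm ft}$ and $K_j^{\rm ft}(u)=K^{\rm ft}(2^{-j}u)-K^{\rm ft}(2^{1-j}u)$ for $j\ge1$.

Let $g_j$, $\check g_j$ and $\hat g_j$ be the real parts of the inverse Fourier transforms of $K_j^{\rm ft}\theta$, $K_j^{\rm ft}\check\theta$ and $K_j^{\rm ft}\hat\theta_j$. Define
$$a_j=B_2\sqrt{\eta\,2^{j(2\gamma+\kappa)}},\qquad b_j=B_2\sqrt{\eta\,2^{j(2\gamma+1)}},$$
$$\mathcal C_j=\{G:\|G-\hat g_j\|_2\le a_j,\ \|G-\check g_j\|_\infty\le b_j\}.$$
Let $\tilde g_j$ minimise $\|\cdot\|_\infty$ over $\mathcal C_j$, with $\tilde g_j=0$ if this set is empty. A minimiser is obtained by clipping $\hat g_j(x)$ to $[\check g_j(x)-b_j,\check g_j(x)+b_j]\cap[-r,r]$ with the smallest feasible $r$.

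Put $\tilde g=\sum_{j\le J}\tilde g_j$, and construct $\tilde f$ in the same way with $Y$ replaced by $1$. Our estimator is
$$\tilde m=\tilde g/\max\{\tilde f,1/B\}.$$

**Theorem 2.** *Let $\gamma>1$ and $\kappa\in\{0,1/2,1\}$. The constants $B_1,B_2$ can be chosen, depending only on $(B,\gamma,\mathcal X,K)$, so that for every $s\ge1$ there is $C$ with*
$$\sup_{P\in\mathcal P_\kappa}P\left\{R_n(\tilde m)>C\left(\frac{\log^2n}{n}\right)^{2s/(2s+2\gamma+\kappa)}\right\}\to0.$$

Theorems 1 and 2 determine all three exponents. For independent Laplace errors, for example, the benchmark $n^{-2s/(2s+9)}$ improves to $n^{-2s/(2s+8)}$ up to logarithms, with no use of independence.

We do not determine the exact logarithmic factors. The estimator requires $\gamma$, $B$ and $\kappa$. Its projection step is an exhaustive search, and we make no claim about computational efficiency.

## 3. Generalizations

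### 3.1. Nearly Independent Errors

Averaging two i.i.d. errors of order $\gamma/2$ produces an error of order $\gamma$. One might hope to undo this doubling when the errors are nearly independent. The next example shows that conditional symmetry does not allow it.

**Theorem 3.** *Let $s\ge1$, $\gamma>1$ and $\varepsilon>0$, and let $B$ be large enough. There are a density $f$ and two laws $Q_0,Q_1$ for $(\epsilon^{(1)},\epsilon^{(2)})$, none depending on $n$, with the following properties.*

*(i) The errors are i.i.d. under $Q_0$, and $|dQ_1/dQ_0-1|\le\varepsilon$. The two laws give the same $f_\epsilon$.*

*(ii) Under both laws, the characteristic function of $\epsilon^{(1)}$ lies between positive multiples of $(1+|u|)^{-\gamma/2}$.*

*(iii) Let $\mathcal Q$ consist of the members of $\mathcal P_0$ with design density $f$ and error law $Q_0$ or $Q_1$. For some $c>0$ and all large $n$,*
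$$\inf_{\hat m}\sup_{P\in\mathcal Q}P\{R_n(\hat m)\ge cn^{-2s/(2s+2\gamma)}\}\ge1/4.$$

If the true law were known, (ii) would give the Fan–Truong estimator based on $W^{(1)}$ the usual rate $n^{-2s/(2s+\gamma+1)}$. Since $\gamma+1<2\gamma$, one missing bit of information about the errors costs a power of $n$.

### 3.2. Other Loss Functions

For $1\le q\le\infty$, define
$$\alpha(q)=\min\left\{\frac{s}{2s+2\gamma},\ \frac{s+1/q}{2s+2\gamma+1}\right\}.$$

**Theorem 4.** *Under the conditions of Theorem 3, there are $c,C>0$ such that, for all large $n$,*
$$\inf_{\hat m}\sup_{P\in\mathcal Q}P\{\|\hat m-m\|_q\ge cn^{-\alpha(q)}\}\ge1/4.$$
*For $q=\infty$, this also holds with the loss $|\hat m(x_0)-m(x_0)|$ at any fixed $x_0\in\mathcal X$. The estimator of Theorem 2 with $\kappa=0$ satisfies*
$$\sup_{P\in\mathcal P_0}P\{\|\tilde m-m\|_q>Cn^{-\alpha(q)}\log^2n\}\to0.$$

The exponent has an elbow at $q=2+2\gamma/s$. Elbows are familiar for spatially inhomogeneous function classes (Donoho *et al.*, 1996), but here one occurs over a Hölder ball. At a single point the exponent is the classical $s/(2s+2\gamma+1)$, so averaging loses nothing in that case.

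## Appendix A. Mathematical Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the member of the class considered. Throughout, $n$ is large.

### A.1. Proof of Theorem 1

**Preliminaries.** Rescaling $X$ and the errors changes only $B$, so we may assume that $\mathcal X$ has length at least $2\pi$.

Let $w(x)=(1+x^2)^{-2}$. Let $\zeta_0$ be an even Schwartz probability density whose Fourier transform is nonnegative and supported in $[-1/4,1/4]$. Take $f=(2/\pi)w*\zeta_0$. Then $cw\le f\le Cw$, and all derivatives of $f$ are bounded. Its transform $f^{\rm ft}(u)=(1+|u|)e^{-|u|}\zeta_0^{\rm ft}(u)$ is nonnegative and supported in $[-1/4,1/4]$.

Let $\zeta=\zeta_0(\cdot/r)$, with $r\ge1$ large enough that $\zeta>0$ on $\mathcal X$. Write $d_\beta$ for the symmetrised Gamma density with transform $(1+u^2)^{-\beta/2}$. Since $\gamma>1$, the function $d_\gamma^{\rm ft}$ and its derivatives are integrable. Hence $d_\gamma\le Cw$.

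Let $Y\in\{-1,1\}$ with $P(Y=y|X)=\{1+ym(X)\}/2$, where $|m|\le1/2$. If $(\epsilon,D)$ has density $e$, one observation has density
$$p(y,\mathbf x)=\tfrac12\{f*e+y\,(mf)*e\}(\mathbf x),\qquad \mathbf x\in\mathbb R^2, \tag{5}$$
where the convolutions act on the first coordinate.

Suppose that $e(\mathbf x)\ge c(1+|\mathbf x|^2)^{-4}$. Then $p$ has a lower bound of the same form, and so does any mixture of such densities. By Parseval's identity, every real function $\Delta$ satisfies
$$\|\Delta\|_*^2:=\sum_{y=\pm1}\int\frac{\{\Delta(\mathbf x)/2\}^2}{p(y,\mathbf x)}d\mathbf x\le C\|\Delta^{\rm ft}\|_{H^4}^2. \tag{6}$$
Here $\|\cdot\|_{H^4}^2$ is the sum of the squared $L^2$ norms of all derivatives of order at most four.

The case $\kappa=0$ follows from Theorem 3, whose proof uses only these preliminaries and Lemma 5. From now on, let $\kappa\in\{1/2,1\}$.

**Step 1: the hypotheses.** Put $T=\lceil n^{1/(2s+2\gamma+\kappa)}\rceil$ and $a^2=T^{-2s-1}/\log n$. For independent uniform signs $\sigma_k$, let
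$$m_\sigma(x)=a\zeta(x)\sum_{k=T+1}^{2T}\sigma_k\cos kx .$$
For a small constant $\rho>0$, let
$$\Phi(u,v)=(1-\rho)f^{\rm ft}(u)f^{\rm ft}(v)+\rho\,\Gamma(u,v). \tag{7}$$
When $\kappa=1$, take $\Gamma(u,v)=d_\gamma^{\rm ft}(u)d_\gamma^{\rm ft}(v)$.

When $\kappa=1/2$, let $\omega_{kl}$ be independent uniform bits in $\{0,1\}$, indexed by integers $2\le l\le k-2$. Define
$$\beta_{kl}(u,v)=\operatorname{sgn}(u)K^{\rm ft}(|u|-k)K^{\rm ft}(|v|-l)+\operatorname{sgn}(v)K^{\rm ft}(|v|-k)K^{\rm ft}(|u|-l),$$
$$\Gamma_0(u,v)=(1+u^2+v^2)^{-\gamma/2},\qquad\Gamma=\Gamma_0\exp\Big(\mathrm i\pi\sum_{k,l}\omega_{kl}\beta_{kl}\Big).$$
Each $\beta_{kl}$ is symmetric, odd under $(u,v)\mapsto(-u,-v)$, and supported in eight squares of side two. These supports have bounded overlap. Consequently:

- $\Gamma(u,v)=\Gamma(v,u)=\overline{\Gamma(-u,-v)}$;
- every derivative of $\Gamma$ of fixed order is bounded by $C\Gamma_0$;
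- $\Gamma=\Gamma_0$ when $\min(|u|,|v|)\le1$.

Let $\mathcal S=\{(u,v):\min(|u|,|v|,||u|-|v||)\le3\}$. If $(u,v)\notin\mathcal S$, integers nearest to $|u|$ and $|v|$ index a bit with $\beta_{kl}(u,v)=\pm1$. Therefore
$$\text{averaging }\Gamma(u,v)\text{ over that one bit gives zero.} \tag{8}$$

Let $F$ be the inverse Fourier transform of $\Gamma$. It is real and symmetric in its two arguments. Define
$$\mathcal G(M)=\Big\{(\sigma,\omega):\ \sup_x\Big|\sum_k\sigma_k\cos kx\Big|\le M\sqrt{T\log n},\ \ |F(\mathbf x)|\le M(1+|\mathbf x|^2)^{-4}\text{ a.e.}\Big\}.$$
For some $M$ independent of $n$, this set has prior probability at least $1/2$. The first condition follows from Hoeffding's inequality on a grid of mesh $T^{-2}$ in $[0,2\pi]$. The second follows from Lemma 4. For $\kappa=1$, omit $\omega$ and the condition on $F$.

Fix $\rho$ small enough given $M$. On $\mathcal G(M+1)$, the function $e=(1-\rho)f\otimes f+\rho F$ then lies between positive multiples of $w\otimes w$. It integrates to $\Phi(0,0)=1$, so it is an exchangeable density to which (6) applies.

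For $\kappa=1$, Assumption (3a) is immediate. For $\kappa=1/2$, the first term of (7) is nonnegative and is supported where $\Gamma=\Gamma_0$. Thus $|\Phi|\ge\rho\Gamma_0$, which gives (3b).

Bernstein's inequality for trigonometric polynomials gives $\|m_\sigma\|_{C^s}\le C$, and $\sup|m_\sigma|\to0$. Hence all hypotheses in $\mathcal G(M+1)$ belong to $\mathcal P_\kappa$. Neither $f_\epsilon$ nor $f*e$ depends on $\omega$.

**Step 2: testing one sign.** Fix $k\in(T,2T]$. Let $\omega^{(k)}$ denote the bits having $k$ as one of their indices. They affect $\Gamma$ only on
$$\mathcal T_k=\{||u|-k|\le1\}\cup\{||v|-k|\le1\}.$$
Changing them alters $(1+|\mathbf x|^2)^4F(\mathbf x)$ by at most $C\int_{\mathcal T_k}\Gamma_0\le CT^{1-\gamma}=o(1)$. Changing $\sigma_k$ alters the trigonometric sum by at most two.

Let $\mathcal E_k$ be the event that every replacement of $(\sigma_k,\omega^{(k)})$ gives a point of $\mathcal G(M+1)$. This event depends only on the remaining coordinates, and
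$$\mathcal G(M)\subset\mathcal E_k\subset\mathcal G(M+1).$$
Fix the remaining coordinates in $\mathcal E_k$.

Let $\bar p$ and $\bar\Phi$ be the averages of (5) and (7) over $(\sigma_k,\omega^{(k)})$. Use $\bar p$ in the norm (6). Then $p-\bar p=y\Delta/2$, where
$$\Delta^{\rm ft}(u,v)=(m_\sigma f)^{\rm ft}(u)\,(\Phi-\bar\Phi)(u,v)+\sigma_kh_k^{\rm ft}(u)\bar\Phi(u,v)$$
and $h_k(x)=a\zeta(x)f(x)\cos kx$.

The function $(\zeta f)^{\rm ft}$ is smooth and supported in $[-1/2,1/2]$. Therefore $(m_\sigma f)^{\rm ft}$ and $h_k^{\rm ft}$, with their first four derivatives, are bounded by $Ca$. Also, $h_k^{\rm ft}$ is supported in $||u|-k|\le1/2$.

Put $\lambda=a^2T^{-2\gamma}$, so that $n\lambda\le T^{\kappa-1}/\log n$. Let $\bar P_\pm$ be the law of the whole sample given $\sigma_k=\pm1$, averaged over $\omega^{(k)}$. If $\Delta'$ is an independent copy of $\Delta$ given $\sigma_k$, then
$$1+\chi^2(\bar P_\pm,\bar p^{\otimes n})=E(1+\langle\Delta,\Delta'\rangle_*)^n\le E\exp(n\langle\Delta,\Delta'\rangle_*). \tag{9}$$
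The inequality holds because $1+\langle\Delta,\Delta'\rangle_*=\int pp'/\bar p\ge0$.

For $\kappa=1$ we have $\Phi=\bar\Phi$, and (6) gives $\|\Delta\|_*^2\le C\lambda$. Thus (9) tends to one.

For $\kappa=1/2$, let $\mu=E[\Delta|\sigma_k]$. We use three bounds:
$$\|\Delta\|_*^2\le CT\lambda,\qquad\|\mu\|_*^2\le C\lambda,\qquad\Big\|\sum_lt_lV_l\Big\|_*^2\le C\lambda\sum_lt_l^2 . \tag{10}$$
In the last bound the sum is finite, the $t_l$ are real, and $V_l$ is any possible increment of $\Delta$ caused by flipping the $l$th bit of $\omega^{(k)}$. Each bound follows from (6).

- For the first, the derivatives of $\Delta^{\rm ft}$ are supported in $\mathcal T_k$ and bounded by $Ca\Gamma_0$. Moreover, $\int_{\mathcal T_k}\Gamma_0^2\le CT^{1-2\gamma}$.
- For the second, (8) shows that $\mu^{\rm ft}=\sigma_kh_k^{\rm ft}\bar\Phi$ is supported in $\mathcal S\cap\{||u|-k|\le1/2\}$. This set has bounded area.
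- For the third, each $V_l^{\rm ft}$ has squared $H^4$ norm at most $C\lambda$, and their supports have bounded overlap.

By duality, the third bound implies $\sum_l\sup_{V_l}\langle V_l,H\rangle_*^2\le C\lambda\|H\|_*^2$ for every $H$. The bounded-differences inequality states that $Ee^{Z-EZ}\le\exp(\sum_lc_l^2/8)$ when changing the $l$th independent input changes $Z$ by at most $c_l$. It extends to countably many bits by martingale convergence. Therefore
$$E\exp\langle\Delta,H\rangle_*\le\exp\{\langle\mu,H\rangle_*+C\lambda\|H\|_*^2\}.$$
Apply this first with $H=n\Delta'$, and then to $\Delta'$ with $H=n\mu$. By (10), the right side of (9) is at most
$$\exp\{C(n\lambda+Tn^2\lambda^2)\}\to1.$$
In both cases, the total variation distance between $\bar P_+$ and $\bar P_-$ tends to zero. The convergence is uniform in $k$ and in the fixed coordinates.

**Step 3: conclusion.** Given $\hat m$, let $\hat\sigma$ minimise $\|\hat m-m_{\sigma'}\|_2$ over all sign vectors $\sigma'$. Let $d_H$ be the Hamming distance. Orthogonality of the cosines on an interval of length $2\pi$ gives
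$$4\|\hat m-m_\sigma\|_2^2\ge\|m_{\hat\sigma}-m_\sigma\|_2^2\ge ca^2d_H(\hat\sigma,\sigma).$$
By Step 2, the prior expectation of $1_{\mathcal E_k}P_{\sigma,\omega}(\hat\sigma_k\ne\sigma_k)$ is at least $\frac12\{\frac12-o(1)\}\ge\frac15$.

Summing over $k$, some hypothesis in $\mathcal G(M+1)$ has $Ed_H\ge T/5$. Since $d_H\le T$, it also has $P(d_H\ge T/10)\ge1/10$. The first assertion follows from $a^2T=T^{-2s}/\log n$.

For the second assertion, take the hypotheses used for $\kappa=1$ and replace $\Gamma$ by $\Gamma_0$. This is the characteristic function of a normal variance mixture. The resulting hypotheses lie in $\mathcal P_0$, while $f_\epsilon$ and the law of $(Y,W)$ are unchanged. ∎

### A.2. Proof of Theorem 2

The kernel $K$ is a Schwartz function whose moments of positive order vanish. Since $\|g\|_{C^s}\le C$, Taylor's formula gives
$$\|g_j\|_\infty\le C2^{-js},\qquad\Big\|g-\sum_{j\le J}g_j\Big\|_\infty\le C2^{-Js}.$$
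By Lemma 3, with probability tending to one uniformly, $g_j\in\mathcal C_j$ for all $j\le J$. On this event $\|\tilde g_j\|_\infty\le\|g_j\|_\infty$, so
$$\|\tilde g_j-g_j\|_2\le2a_j,\qquad\|\tilde g_j-g_j\|_\infty\le C\min(b_j,2^{-js}). \tag{11}$$
Since $s\ge1$, we have $2^{-Js}\le Cn^{-s/(2s+2\gamma)}$. Summing two geometric series yields
$$\|\tilde g-g\|_2\le C\sum_{j\le J}\min(a_j,2^{-js})+C2^{-Js}\le C\eta^{s/(2s+2\gamma+\kappa)}.$$
The same bound holds for $\tilde f-f$. On $\mathcal X$, we have
$$|\tilde m-m|\le B|\tilde g-g|+B^2|\tilde f-f|, \tag{12}$$
which proves the theorem. ∎

### A.3. Proof of Theorem 3

We use the preliminaries of A.1. Under $Q_0$, let the errors be i.i.d. with density $d=(f+d_{\gamma/2})/2$. Then
$$\Phi_0(u,v)=d^{\rm ft}\Big(\frac{u+v}2\Big)d^{\rm ft}\Big(\frac{u-v}2\Big).$$
Define $Q_1$ by
$$\Phi_1(u,v)=\Phi_0(u,v)\big[1+\rho\{1-K^{\rm ft}(u)\}\{1-K^{\rm ft}(v)\}\big].$$
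Let $e_0,e_1$ be the inverse transforms. By Lemma 5, $|e_1/e_0-1|\le C\rho$. Fix $\rho\in(0,1)$ so that this is at most $\min(\varepsilon,1/2)$. Then $e_1$ is a probability density.

Both $\Phi_i$ satisfy (2), and $\Phi_1\ge\Phi_0\ge c(1+|u|+|v|)^{-\gamma}$. Both give $f_\epsilon(x)=2(d*d)(2x)\le Cw(x)$. The characteristic function of $\epsilon^{(1)}$ is $\Phi_i(u,u)$, which lies between $d^{\rm ft}(u)$ and $2d^{\rm ft}(u)$. This proves (i) and (ii). Also,
$$e_i(\mathbf x)\ge cw(x_1+x_2)w(x_1-x_2)\ge c(1+|\mathbf x|^2)^{-4},$$
so (6) applies.

Fix $x_0\in\mathcal X$. Take either $N=1$ or $N=T$, and determine $T$ by $NT^{2s+2\gamma}=n$. For a small constant $c_0>0$, put
$$m_*(x)=c_0T^{-s}\zeta\{N(x-x_0)\}\cos\{T(x-x_0)\}.$$
Then $\|m_*\|_{C^s}\le Cc_0$ and $\int_{\mathbb R}m_*^2\le Cc_0^2T^{-2s}/N$. Moreover,
$$\|m_*\|_q\ge cc_0T^{-s}N^{-1/q},\qquad m_*(x_0)=c_0\zeta(0)T^{-s}. \tag{13}$$
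The transform of $g_*=m_*f$ is supported in $T/2\le|u|\le3T/2$.

Compare the hypotheses $((1+\rho)m_*,Q_0)$ and $(m_*,Q_1)$, both of which belong to $\mathcal Q$. Since $K^{\rm ft}=1$ on the support of $f^{\rm ft}$, we have $f*e_0=f*e_1$. Since $K^{\rm ft}=0$ on the support of $g_*^{\rm ft}$, the two densities (5) differ by $y\Delta/2$, where
$$\Delta^{\rm ft}(u,v)=\rho\,g_*^{\rm ft}(u)\Phi_0(u,v)K^{\rm ft}(v).$$
On the support of this function, $\Phi_0$ and its first four derivatives are $O(T^{-\gamma})$. In addition,
$$\|g_*^{\rm ft}\|_{H^4}^2\le C\int_{\mathbb R}(g_*/w)^2\le C\int_{\mathbb R}m_*^2.$$
By (6), the $\chi^2$ divergence for one observation is at most $Cc_0^2T^{-2s-2\gamma}/N=Cc_0^2/n$.

For small $c_0$, the two sample laws are therefore within total variation distance $1/2$. Le Cam's two-point argument gives, for any seminorm and any estimator,
$$\sup_{P\in\mathcal Q}P\{\|\hat m-m\|\ge\rho\|m_*\|/2\}\ge1/4. \tag{14}$$
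Taking $N=1$ and $q=2$ in (13) proves (iii). ∎

### A.4. Proof of Theorem 4

The lower bounds follow from (13) and (14). The choice $N=1$ gives the first exponent in $\alpha(q)$. The choice $N=T$ gives the second exponent and the pointwise bound.

For the upper bound it suffices to take $q\ge2$, since $\alpha$ is constant on $[1,2]$. Write $T=2^j$. Interpolation in (11) gives
$$\|\tilde g_j-g_j\|_q\le C\min\big\{T^{-s},\ a_j^{2/q}\min(b_j,T^{-s})^{1-2/q}\big\}.$$
Let $T_1=\eta^{-1/(2s+2\gamma+1)}$ and $T_2=\eta^{-1/(2s+2\gamma)}$. Up to a constant, the right side is at most
$$\begin{cases}\eta^{1/2}T^{\gamma+1/2-1/q},&T\le T_1,\\ \eta^{1/q}T^{(2s+2\gamma)/q-s},&T_1\le T\le T_2,\\ T^{-s},&T\ge T_2.\end{cases}$$
The first piece increases, the second is monotone, and the third decreases. The maximum is thus $\max(T_1^{-s-1/q},T_2^{-s})=\eta^{\alpha(q)}$, which is at most $n^{-\alpha(q)}\log n$.

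Sum over the $O(\log n)$ values of $j$ and add the remainder $C2^{-Js}\le Cn^{-\alpha(q)}$. The same argument applies to $\tilde f$, and (12) completes the proof. ∎

### A.5. Lemmas

Put $\tau=n^{1/8}\log n$ and $\xi_i=\hat\Psi_i-\Psi$. Since $\gamma>1$,
$$\tau^22^{3J}\delta\to0. \tag{15}$$
In Lemmas 1 and 2 we fix $j$ and $t$, and assume in addition that $|Y|\le\tau$. These two lemmas do not use the smoothness of $m$.

**Lemma 1.** *Let $A\subset\Lambda$ have $k\ge1$ elements. Let $G\in\mathbb C^{A\times A}$ and $z\in\mathbb C^\Lambda$ be nonrandom. Then*
$$P\{|\langle\xi_i,G\rangle|>C\sqrt{k\delta}\|G\|_F\}\le n^{-10k},$$
$$P\Big\{\Big|\sum_{u\in\Lambda}z_u\xi_i(u,0)\Big|>C\sqrt\delta\|z\|\Big\}\le n^{-10}.$$

*Proof.* The first variable is a centred average of copies of $YH(W,D)$, where $H(\mathbf x)=\sum_{u,v}\overline{G_{uv}}e^{\mathrm i(ux_1+vx_2)}$. The function $|H|$ is $2\pi$-periodic in each argument. By Assumption (2), the periodisations of $f$ and $f_\epsilon$ are bounded.

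Integrating first over $(Y,X)$ given the errors, and then over $D$, we obtain
$$E|YH(W,D)|^2\le C\int_{[0,2\pi]^2}|H|^2\le C\|G\|_F^2.$$
Also, $|YH|\le\tau k\|G\|_F$. At the stated probability level, Bernstein's inequality bounds the deviation by $C(\sqrt{k\delta}+\tau k^2\delta)\|G\|_F$. By (15), the first term dominates.

For the second variable, the same argument gives variance at most $C\|z\|^2$. Its summands are bounded by $\tau|\Lambda|^{1/2}\|z\|$, and Bernstein's inequality applies again. □

**Lemma 2.** *Let $\kappa\in\{0,1/2\}$, and let $B_1$ be large enough. With probability at least $1-n^{-5}$,*
$$\|(I-\Pi)\theta\|_{\ell^2(\Lambda)}^2\le CL\delta T^{2\gamma+\kappa}.$$

*Proof.* For a pair $(A,z)$ with $|A|=k$, write $S_i=S+\Xi_i$, where
$$\Omega_{uv}=\theta(u)z_v-\theta(v)z_u,\qquad S_{uv}=\Phi(u,v)\Omega_{uv},$$
$$(\Xi_i)_{uv}=\xi_i(u,v)z_v-\xi_i(v,u)z_u.$$
This decomposition uses (2). With probability at least $1-n^{-5}$, all pairs satisfy
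$$\|\Xi_1\|_{\rm op}\le C\sqrt{k\delta},\qquad|\langle\Xi_i,S\rangle|\le C\sqrt{k\delta}\|S\|_F\ \ (i=1,2),\qquad|\langle\Xi_2,\Xi_1\rangle|\le Ck^{3/2}\delta. \tag{16}$$

To verify this, note that there are at most $n^{3k}$ pairs of size $k$. For the first bound, $\|\Xi_1\|_{\rm op}\le6\|\xi_1|_{A\times A}\|_{\rm op}$. Apply Lemma 1 to the rank-one matrices formed from a $1/4$-net of the unit sphere in $\mathbb C^k$. The net can be chosen with at most $9^{2k}$ points.

For the other two bounds, $\langle\Xi_i,H\rangle=\langle\xi_i,G\rangle$ with $G_{uv}=(H_{uv}-H_{vu})\bar z_v$, so that $\|G\|_F\le6\|H\|_F$. Apply Lemma 1 with $H=S$, and conditionally on subsample 1 with $H=\Xi_1$. In the latter case use $\|\Xi_1\|_F\le\sqrt k\|\Xi_1\|_{\rm op}$. A union bound over the pairs and over $k$ gives (16). We now work on this event.

*An admissible collection exists.* Partition $\Lambda$ into $\{n|\theta|<1\}$ and the sets $\{2^l\le n|\theta|<2^{l+1}\}$, $l\ge0$. Since $|\theta|\le\sqrt B$, at most $L$ of these sets are nonempty.

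On the first set take $z=1$. On the others take $z_u$ to be a point of $\mathcal Z$ nearest to $n2^{-l}\theta(u)$. In each case $|\Omega_{uv}|\le C/n$, so $\|S\|_F\le Ck/n\le C\sqrt{k\delta}$. By (16), condition (4) holds when $B_1$ is large enough.

*Every admissible pair approximates $\theta$.* Suppose first that $\kappa=0$. By (4) and (16), $\|S\|_{\rm op}\le C\sqrt{k\delta}$. The matrix $\Omega$ has rank at most two, so Assumption (3c) yields
$$cT^{-\gamma}\|\Omega\|_F^2\le\operatorname{Re}\langle S,\Omega\rangle\le\sqrt2\|S\|_{\rm op}\|\Omega\|_F.$$
Suppose next that $\kappa=1/2$. Expanding $\langle S_1,S_2\rangle$ and using (4) and (16) gives
$$\|S\|_F^2\le Ck^{3/2}\delta+C\sqrt{k\delta}\|S\|_F.$$
Hence $\|S\|_F^2\le Ck^{3/2}\delta$. By Assumption (3b), $\|\Omega\|_F\le CT^\gamma\|S\|_F$.

In both cases, $\|\Omega\|_F^2\le CT^{2\gamma}k^{1+\kappa}\delta$. Lagrange's identity states that
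$$\|\Omega\|_F^2=2\|z\|^2\operatorname{dist}^2(\theta|_A,\mathbb Cz).$$
Since $\|z\|^2\ge k/4$ and $k\le3T$, the squared distance is at most $C\delta T^{2\gamma+\kappa}$. Summing over the selected sets proves the lemma. □

**Lemma 3.** *If $B_1$ and then $B_2$ are chosen large enough, then*
$$\inf_{P\in\mathcal P_\kappa}P\{g_j\in\mathcal C_j\text{ for all }j\le J\}\to1.$$

*Proof.* Replace $Y$ by $Y1\{|Y|\le\tau\}$. This changes the sample with probability at most $nB\tau^{-8}\to0$. It changes $\theta$ uniformly by at most $B\tau^{-7}$, and each $g_j$ by at most $C2^J\tau^{-7}=o(n^{-1/2})$. We may therefore assume $|Y|\le\tau$. We still have $|g|\le\sqrt Bf$, so $\int|\theta|^2\le C$.

Write $T=2^j$. For $|u|\le T$,
$$\check\theta-\theta=\theta\,\frac{\phi-\hat\phi}{\hat\phi}+\frac{\xi_3(\cdot,0)}{\hat\phi},\qquad|\hat\phi|^{-1}\le CT^\gamma,\qquad|\hat\phi-\phi|\le2|\bar\phi-\phi|. \tag{17}$$

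*The supremum bound.* By the Cauchy–Schwarz inequality, the first term in (17) contributes to $\check g_j-g_j$ a function whose supremum has second moment at most $CT^{2\gamma+1}/n$. This supremum exceeds $\sqrt{\eta T^{2\gamma+1}}$ with probability at most $C/\log^2n$.

Given subsample 1, the second term contributes a centred average of copies of $YH(x-W)$. Here $H$ is the real part of the inverse transform of $K_j^{\rm ft}/\hat\phi$. We have
$$E|YH(x-W)|^2\le CT^{2\gamma+1},\qquad\sup|H|\le CT^{\gamma+1},\qquad\sup|H'|\le CT^{\gamma+2}.$$
Apply Bernstein's inequality on a grid of mesh $n^{-2}$ in $\mathcal X$, and use (15). This contribution is at most $C\sqrt{\delta T^{2\gamma+1}}$ with probability at least $1-1/n$.

There are $O(\log n)$ values of $j$. Thus, with probability tending to one, $\|\check g_j-g_j\|_\infty\le C\sqrt{\eta T^{2\gamma+1}}$ for all of them. This also proves the $L^2$ bound when $\kappa=1$.

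*The $L^2$ bound for $\kappa<1$.* Fix $t$. Hoeffding's inequality gives $\max_\Lambda|\bar\phi-\phi|\le C\sqrt\delta$ with probability at least $1-n^{-5}$.

Both $\Pi$ and $\hat\phi$ are independent of subsample 3. Condition on them and apply the second part of Lemma 1 to each coefficient of $\xi_3(\cdot,0)/\hat\phi$ in an orthonormal basis of the range of $\Pi$. With probability at least $1-Ln^{-10}$,
$$\|\Pi\{\xi_3(\cdot,0)/\hat\phi\}\|^2\le CL\delta T^{2\gamma}.$$
Combining these bounds with (17) and Lemma 2, with probability at least $1-n^{-4}$,
$$\sum_{u\in\Lambda}|\hat\theta_j(u)-\theta(u)|^2\le C\delta T^{2\gamma}\Big\{LT^\kappa+\sum_{u\in\Lambda}|\theta(u)|^2\Big\}. \tag{18}$$
The left side is always at most $C\tau^2T^{2\gamma+1}\le CnT^{2\gamma}$.

By Fubini's theorem and Markov's inequality, the set of $t$ where (18) fails has measure at most $n^{-3}$, with probability at least $1-1/n$. On that event, integrating over $t$ gives
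$$\int_{-T}^T|\hat\theta_j-\theta|^2\le C\eta T^{2\gamma+\kappa}.$$
Parseval's identity and a union bound over $j$ finish the proof. □

**Lemma 4.** *For the random function $\Gamma$ in A.1, the inverse transform $F$ satisfies*
$$E\Big[\operatorname*{ess\,sup}_{\mathbf x}(1+|\mathbf x|^2)^4|F(\mathbf x)|\Big]<\infty.$$

*Proof.* Let $H=(1-\partial_u^2-\partial_v^2)^5\Gamma$. Then $|H|\le C\Gamma_0\in L^2(\mathbb R^2)$, and the inverse transform of $H$ is $(1+|\mathbf x|^2)^5F$.

By (8), $EH$ is supported in $\mathcal S$, which is a union of four strips. Since $\gamma>1$, $EH$ is integrable, so its inverse transform is bounded.

Let $F_j$ be the inverse transform of $H-EH$ restricted to $\{2^j\le1+|(u,v)|<2^{j+1}\}$. At most $C4^j$ bits affect $F_j(\mathbf x)$ and $2^{-j}\nabla F_j(\mathbf x)$, and each changes them by at most $C2^{-j\gamma}$. The bounded-differences inequality gives, for each fixed $r>2$,
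$$E\{|F_j(\mathbf x)|^r+|2^{-j}\nabla F_j(\mathbf x)|^r\}\le C2^{jr(1-\gamma)}.$$
Morrey's inequality on squares of side $2^{-j}$ gives
$$\sup_{\mathbf x}\frac{|F_j(\mathbf x)|^r}{(1+|\mathbf x|^2)^r}\le C4^j\int\frac{|F_j|^r+|2^{-j}\nabla F_j|^r}{(1+|\mathbf x|^2)^r}d\mathbf x.$$
Hence $E\sup_{\mathbf x}(1+|\mathbf x|^2)^{-1}|F_j(\mathbf x)|\le C2^{j(2/r+1-\gamma)}$. These bounds are summable if we also take $r>2/(\gamma-1)$. □

**Lemma 5.** *The functions $e_0,e_1$ in A.3 satisfy $|e_1-e_0|\le C\rho e_0$, with $C$ independent of $\rho$.*

*Proof.* Let $*_i$ denote convolution in coordinate $i$. Then
$$e_1-e_0=\rho\,(e_0-K*_1e_0-K*_2e_0+K*_1K*_2e_0).$$
By symmetry and iteration, it is enough to show that $|K|*_1e_0\le Ce_0$.

We have $e_0(\mathbf x)=2d(x_1+x_2)d(x_1-x_2)$. Write $d=wr$, so that $r\ge c$. Since $\gamma>1$, the function $d_{\gamma/2}^{\rm ft}$ and its derivatives are square integrable. Thus $d_{\gamma/2}/w\in L^2(\mathbb R)$, and $r$ is the sum of a bounded function and an $L^2$ function.

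Using $w(x-y)\le4w(x)(1+y^2)^2$, we obtain
$$\frac{|K|*_1e_0(\mathbf x)}{w(x_1+x_2)w(x_1-x_2)}\le C\int|K(y)|(1+y^2)^4\,r(x_1+x_2-y)\,r(x_1-x_2-y)\,dy.$$
The weight $|K(y)|(1+y^2)^4$ is bounded and integrable. By the Cauchy–Schwarz inequality, the integral is bounded uniformly in $\mathbf x$. The claim follows because $r\ge c$. □

## References

[1] Capitao-Miniconi, J., E. Gassiat and L. Lehéricy (2024) Deconvolution of repeated measurements corrupted by unknown noise, arXiv:2409.02014.

[2] Carroll, R. J., D. Ruppert, L. A. Stefanski and C. M. Crainiceanu (2006) *Measurement Error in Nonlinear Models: A Modern Perspective*, Chapman & Hall/CRC.

[3] Comte, F. and J. Kappus (2015) Density deconvolution from repeated measurements without symmetry assumption on the errors, *Journal of Multivariate Analysis*, 140, 31-46.

[4] Delaigle, A., P. Hall and A. Meister (2008) On deconvolution with repeated measurements, *Annals of Statistics*, 36, 665-685.

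[5] Dong, H., T. Otsu and L. Taylor (2023) Bandwidth selection for nonparametric regression with errors-in-variables, *Econometric Reviews*, 42, 393-419.

[6] Donoho, D. L., I. M. Johnstone, G. Kerkyacharian and D. Picard (1996) Density estimation by wavelet thresholding, *Annals of Statistics*, 24, 508-539.

[7] Fan, J. and Y. K. Truong (1993) Nonparametric regression with errors in variables, *Annals of Statistics*, 21, 1900-1925.

[8] Ingster, Yu. I. and I. A. Suslina (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

[9] Kato, K. and Y. Sasaki (2018) Uniform confidence bands in deconvolution with unknown error distribution, *Journal of Econometrics*, 207, 129-161.

[10] Kato, K. and Y. Sasaki (2019) Uniform confidence bands for nonparametric errors-in-variables regression, *Journal of Econometrics*, 213, 516-555.

[11] Li, T. and Q. Vuong (1998) Nonparametric estimation of the measurement error model using multiple indicators, *Journal of Multivariate Analysis*, 65, 139-165.

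[12] Neumann, M. H. (1997) On the effect of estimating the error density in nonparametric deconvolution, *Journal of Nonparametric Statistics*, 7, 307-330.

[13] Schennach, S. M. (2004) Nonparametric regression in the presence of measurement error, *Econometric Theory*, 20, 1046-1093.

[14] Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*, Springer.

[15] Xu, G., H. Liu, L. Tong and T. Kailath (1995) A least-squares approach to blind channel identification, *IEEE Transactions on Signal Processing*, 43, 2982-2993.
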